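# When does a diffusion adaptive filter inherit the stability of its sensors?

Claude

*Autonomous unpublished manuscript*

**Abstract** We consider the normalized diffusion LMS filter on a fixed connected undirected network, with step-sizes in $(0,1)$ and arbitrarily dependent regressors. Such a network can be stable although none of its sensors is. We ask the converse question: is it stable when its sensors are? If one sensor is $L_p$-exponentially stable on its own, then the moments of the network's transition matrix decay at least like $\exp(-ck^{1/3})$, and like $\exp(-ck^{1/2})$ when the regressors take finitely many values. In dimension at least two both exponents are optimal, even if all sensors are exponentially stable and observe independent copies of one stationary $\beta$-mixing process. We also show, with no mixing assumption, that the cooperative excitation condition is necessary and sufficient for a group of sensors to keep the network exponentially stable whatever one further sensor observes. Finally, the slower decay still gives the usual order of tracking error under weakly dependent disturbances.

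**Keywords** diffusion LMS, correlated signals, products of random matrices, stochastic stability, cooperative excitation

## 1 Introduction

In a diffusion adaptive filter, each sensor averages the estimates of its neighbors and corrects the result with its own measurement. Chen, Liu and Guo [1] proved stability of the normalized least mean-square (LMS) version without independence or stationarity of the regressors. Their excitation condition involves all sensors together, so cooperation can produce stability that no sensor has alone. It is natural to ask whether cooperation can also take stability away.

The existing results for diffusion LMS suggest that it cannot. For temporally white and spatially independent regressors, Tu and Sayed [2] showed that the network is stable in the mean whenever its nodes are. For dependent regressors, Guo [3] proved that a conditional excitation condition is sufficient for exponential stability of a single filter, and necessary under $\phi$-mixing. Xie and Guo [4] proved the corresponding statements for diffusion networks. Hence, under $\phi$-mixing, one stable sensor makes the network stable. Conditions of this type remain the working hypothesis in recent studies [5, 6].

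The closest negative result is that of Liu and Li [7]. They showed that diffusion recursive least squares can diverge although every individual estimator converges, and contrasted this with the good behavior of diffusion LMS. For a single gradient flow, it is known that strong excitation in a rotating direction can freeze the error. Chitour, Mason and Prandi [8] determined the order of the worst decay rate given bounds on the Gramian. We use this freezing mechanism in our examples, but none of these works compares an LMS network with its own sensors under general dependence.

In this paper we make that comparison. We prove that exponential stability of a sensor always gives the network stretched exponential decay with exponent $1/3$, and that no larger exponent holds in general. We then determine when a group of sensors passes on exponential stability regardless of a further partner. This happens exactly when the group satisfies the cooperative excitation condition. Thus the condition is not necessary for stability once $\phi$-mixing is dropped, but it is always necessary for stability that survives the arrival of another sensor.

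Section 2 states the results. Sections 3–6 contain the proofs, and Section 7 concludes.

## 2 The main results

### 2.1 Problem formulation

We write $(\cdot)^\tau$ for the transpose, $\|\cdot\|$ for the Euclidean and spectral norms, and $\|X\|_{L_p}=(\mathbb E\|X\|^p)^{1/p}$. The standard basis of $\mathbb R^m$ is $e_1,\dots,e_m$, and $\mathbf 1$ is the all-ones vector of $\mathbb R^n$. The letters $c,C$ denote positive constants that may change from line to line.

As in [1], each of $n\ge2$ sensors observes $y_k^i=(\varphi_k^i)^\tau\theta_k+v_k^i$, where $\theta_k=\theta_{k-1}+\gamma\omega_k\in\mathbb R^m$ and $\gamma\ge0$. Given weights $A=(a_{ij})$ and step-sizes $\mu_i\in(0,1)$, the filter is

$$\vartheta_k^i=\sum_{j}a_{ij}\hat\theta_k^j,\qquad \hat\theta_{k+1}^i=\vartheta_k^i+\mu_i\frac{\varphi_k^i}{1+\|\varphi_k^i\|^2}\big(y_k^i-(\varphi_k^i)^\tau\vartheta_k^i\big).$$

Put

$$F_k^i=\frac{\varphi_k^i(\varphi_k^i)^\tau}{1+\|\varphi_k^i\|^2},\quad G_k^i=\mu_iF_k^i,\quad G_k=\mathrm{diag}\{G_k^1,\dots,G_k^n\},\quad \boldsymbol A=A\otimes I_m,\quad \mu=\max_i\mu_i.$$

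The stacked error $\widetilde\Theta_k=\mathrm{col}\{\hat\theta_k^i-\theta_k\}$ satisfies

$$\widetilde\Theta_{k+1}=(I-G_k)\boldsymbol A\widetilde\Theta_k+\Lambda Z_k-\gamma W_{k+1},\tag{1}$$

where $\Lambda=\mathrm{diag}\{\mu_iI_m\}$, $Z_k=\mathrm{col}\{\varphi_k^iv_k^i/(1+\|\varphi_k^i\|^2)\}$ and $W_k=\mathbf 1\otimes\omega_k$.

We compare the transition matrix of the network with that of sensor $i$ working alone on the same regressors:

$$\Phi(t,s)=(I-G_{t-1})\boldsymbol A\cdots(I-G_s)\boldsymbol A,\qquad \Phi_i(t,s)=(I-G_{t-1}^i)\cdots(I-G_s^i).$$

### 2.2 Definitions and assumptions

The following assumption is in force throughout.

**Assumption 1.** The matrix $A$ is symmetric and stochastic, its diagonal is positive, and its graph is connected.

Let $Q=I-\frac1n\mathbf 1\mathbf 1^\tau\otimes I_m$. Then $\rho\triangleq\|\boldsymbol AQ\|<1$, and we set

$$\Gamma=n\Big(1+\frac{\mu}{1-\rho^2}\Big).$$

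**Definition 1.** Let

$$d(k)=\sup_{s\ge0}\mathbb E\|\Phi(s+k,s)\|^2,\qquad d_i(k)=\sup_{s\ge0}\mathbb E\|\Phi_i(s+k,s)\|^2.$$

The network is *exponentially stable* if $d(k)\le Ce^{-ck}$ for all $k$, and sensor $i$ is exponentially stable if the same holds for $d_i$.

All factors of $\Phi$ and $\Phi_i$ have norm at most one. Therefore Definition 1 is equivalent to $L_p$-exponential stability for any $p\ge1$, and the exponents below do not depend on $p$.

**Definition 2** ([3]). A random sequence $a_j\in[0,1]$ belongs to $S^o$ if $\mathbb E\prod_{j=r}^{r+N-1}(1-a_j)\le Ce^{-cN}$ for all $r,N\ge0$.

**Definition 3** (see [1]). A random sequence $\{x_k\}$ belongs to $\mathcal M_p$ if $\|\sum_{k=s}^{s+h-1}x_k\|_{L_p}\le C\sqrt h$ for all $s$ and all $h\ge1$.

### 2.3 The main theorems

The basic estimate holds along every sample path.

**Lemma 1.** If $\|\Phi_i(s+h,s)\|\le1/2$ for some sensor $i$, then

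$$\|\Phi(s+h,s)\|^2\le1-\frac1{32(\Gamma+\mu h)}.\tag{2}$$

If all regressors lie in a fixed finite set, then the right side can be replaced by $1-\eta$, where $\eta>0$ depends only on that set, $A$ and the step-sizes.

**Remark 1.** The usual route is to bound the Gramian of the window from below and then deduce a contraction. That step gives a contraction of order $h^{-2}$, which is sharp in terms of Gramian bounds [8] and would lead to the exponent $1/4$ below. We obtain $h^{-1}$ by comparing trajectories directly.

**Theorem 1.** Suppose that $d_i(k)\le Me^{-\alpha\mu k}$ for one sensor $i$ and all $k$, where $M,\alpha>0$. Then, whatever the other sensors observe,

$$d(k)\le8M\exp\big(-\alpha(\mu k)^{1/3}\big)+2\exp\Big(-\frac{(\mu k)^{1/3}}{512\,\Gamma}\Big).\tag{3}$$

If in addition the regressors of all sensors lie in a fixed finite set, then $d(k)\le C\exp(-ck^{1/2})$.

**Theorem 2.** Let $m,n\ge2$ and $\nu\in\{2,3\}$. There is a stationary $\beta$-mixing sequence in the unit ball of $\mathbb R^m$, finite-valued if $\nu=2$, with the following properties when the sensors observe independent copies of it.

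(i) For all $i$, $k$ and $\mu_i\in(0,1)$, we have $d_i(k)\le Me^{-\alpha\mu_ik}$, where $M,\alpha>0$ depend only on $m$ and $n$.

(ii) For every $A$ and all step-sizes, there is a constant $C$ such that $d(k)\ge\exp(-Ck^{1/\nu})$ for all large $k$.

If the decay of the sensors is not uniform in the starting time, the network may not converge at all.

**Proposition 1.** For $m,n\ge2$ there are bounded deterministic regressors such that, for every $A$ and all step-sizes,

$$\limsup_{k\to\infty}\frac1k\log\|\Phi_i(k,s)\|<0\ \text{ for all }i,s,\qquad\text{but}\qquad\lim_{s\to\infty}\ \inf_{k\ge s}\|\Phi(k,s)\|=1.$$

**Remark 2.** The adapt-then-combine filter has the factors $\boldsymbol A(I-G_k)$. Its decay function lies between $d(k+1)$ and $d(k-1)$, so the same exponents apply. For $A=\frac1n\mathbf 1\mathbf 1^\tau$ it is the centralized LMS filter. The loss is therefore caused by pooling the measurements, and better communication does not remove it.

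We next determine when no loss can occur. Fix $A$, the step-sizes and the regressors of sensors $1,\dots,n-1$. Let $\mathcal F_k$ be the $\sigma$-algebra generated by these regressors before time $k$. For a block length $h\ge1$, set

$$X_j=\frac1{n(h+1)}\sum_{i=1}^{n-1}\sum_{k=jh}^{(j+1)h-1}F_k^i.$$

Let $\bar e=m^{-1/2}(e_1+\dots+e_m)$. The *probe* is the following sequence, independent of the other sensors. First draw $P$ uniformly from $(0,1)$. Given $P$, the terms are independent, equal to $0$ with probability $1-P$, and otherwise chosen uniformly from the list $e_1,\dots,e_m,\bar e$.

**Theorem 3.** The following statements are equivalent.

(a) For some $h$, $\{\lambda_{\min}(\mathbb E[X_j\mid\mathcal F_{jh}])\}\in S^o$.

(b) For some $h$, $\{\lambda_{\min}(X_j)\}\in S^o$.

(c) The network is exponentially stable for every random sequence $\{\varphi_k^n\}$, however it depends on the other regressors.

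(d) The network is exponentially stable when $\{\varphi_k^n\}$ is the probe.

**Remark 3.** Statement (a) is the cooperative excitation condition of [1], in the block form of [4], for the first $n-1$ sensors. For $n=2$ it is the condition of [3]. Its sufficiency is due to those papers, and the new point is its necessity without mixing. No sensor in Theorem 2 satisfies the condition of [3], since otherwise (b), and hence (c), would hold. So $\phi$-mixing cannot be replaced by stationarity and $\beta$-mixing in the necessity theorem of [3].

The decay in (3) is still fast enough for tracking.

**Theorem 4.** Let all step-sizes equal $\mu\in(0,1)$, let $p\ge1$, and let $\{Z_k\},\{W_k\}\in\mathcal M_{2p}$. If $d(k)\le M\exp(-\alpha(\mu k)^{1/3})$ for all $k$, then

$$\|\widetilde\Theta_k\|_{L_p}\le C\Big[\sqrt\mu+\frac\gamma{\sqrt\mu}+e^{-c(\mu k)^{1/3}}\|\widetilde\Theta_0\|_{L_{2p}}\Big],$$

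where $c,C$ depend only on $M,\alpha,\rho,p$ and the constants in Definition 3.

**Remark 4.** By Theorem 1, the decay hypothesis holds if one sensor is exponentially stable at a rate proportional to $\mu$. It also holds under the assumptions of [1], by Lemma 5 there. In that case Theorem 4 removes the factor $\log(1/\mu)$ from the steady-state term of [1, Theorem 2].

## 3 Proofs of Lemma 1 and Theorem 1

**Lemma 2.** Let $x_{k+1}=(I-G_k)\boldsymbol Ax_k$ with $\|x_s\|=1$, and let $t=s+h$. Put $D=1-\|x_t\|^2$ and $z_k=n^{-1/2}\sum_jx_k^j$, where $x_k^j\in\mathbb R^m$ is the $j$th block of $x_k$. Then $\|z_k\|^2+\|Qx_k\|^2=\|x_k\|^2$. Moreover, for every $i$, with sums over $s\le k<t$,

$$\sum\|Qx_k\|^2\le\frac D{1-\rho^2},\qquad\sum\|z_{k+1}-z_k\|\le\sqrt{\mu hD},\qquad\sum z_k^\tau G_k^iz_k\le\Gamma D.\tag{4}$$

*Proof.* The identity is the orthogonal decomposition of $x_k$. Let $\bar x_k=\boldsymbol Ax_k$. Since $0\le G_k\le\mu I$,

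$$\|x_k\|^2-\|x_{k+1}\|^2\ge(1-\rho^2)\|Qx_k\|^2+\bar x_k^\tau G_k\bar x_k.\tag{5}$$

Let $D_1$ and $D_2$ be the sums over the window of the two terms on the right. Then $D_1+D_2\le D$, which gives the first inequality.

Multiplication by $\boldsymbol A$ preserves the sum of the blocks. Hence $\|z_{k+1}-z_k\|^2\le\|G_k\bar x_k\|^2\le\mu\,\bar x_k^\tau G_k\bar x_k$, and the Schwarz inequality gives the second.

Finally, $z_k=\sqrt n\,[\bar x_k^i-(Q\bar x_k)^i]$ and $\|Q\bar x_k\|\le\|Qx_k\|$, so

$$\Big(\sum z_k^\tau G_k^iz_k\Big)^{1/2}\le\sqrt n\Big(\sqrt{D_2}+\sqrt{\frac{\mu D_1}{1-\rho^2}}\Big)\le\sqrt{\Gamma D}.\qquad\square$$

*Proof of Lemma 1.* Take any unit vector $x_s$ and use the notation of Lemma 2. Write

$$z_{k+1}=(I-G_k^i)z_k+G_k^iz_k+(z_{k+1}-z_k).$$

Iterating gives

$$z_t=\Phi_i(t,s)z_s+\sum\Phi_i(t,k+1)G_k^iz_k+\sum\Phi_i(t,k+1)(z_{k+1}-z_k).\tag{6}$$

Since $G_k^i\le I-(I-G_k^i)^2$, a standard telescoping argument (compare [9, Lemma 3.2]) yields

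$$\sum\Phi_i(t,k+1)G_k^i\Phi_i(t,k+1)^\tau\le I-\Phi_i(t,s)\Phi_i(t,s)^\tau\le I.$$

By the Schwarz inequality, the first sum in (6) thus has norm at most $(\sum z_k^\tau G_k^iz_k)^{1/2}$. With (4) we obtain

$$\|z_t\|\le\tfrac12+\sqrt{\Gamma D}+\sqrt{\mu hD}.\tag{7}$$

For a lower bound, note that $\frac12\le\|I-\Phi_i(t,s)\|\le\mu h$. By (4), some $k$ in the window satisfies

$$\|Qx_k\|^2\le\frac D{h(1-\rho^2)}\le\frac{2\mu D}{1-\rho^2}.$$

For this $k$ we have $\|z_k\|^2\ge1-D-2\mu D/(1-\rho^2)\ge1-\Gamma D$, because $n\ge2$. Therefore

$$\|z_t\|\ge1-\sqrt{\Gamma D}-\sqrt{\mu hD}.\tag{8}$$

Comparing (7) and (8) gives $\sqrt D(\sqrt\Gamma+\sqrt{\mu h})\ge1/4$, which implies (2).

For a finite set of regressors we use an induction familiar from products of projections [10]. By (5), a one-step matrix $T=(I-G)\boldsymbol A$ has the property

$$\|Tx\|=\|x\|\ \Longrightarrow\ Qx=0,\quad Gx=0,\quad Tx=T^\tau x=x.\tag{9}$$

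For a finite set $S$ of such matrices, let $V_S$ be their common fixed space. Both $V_S$ and $V_S^\perp$ are invariant under $S$. We claim that there is $\kappa_S<1$ which bounds, on $V_S^\perp$, the norm of every product that uses exactly the members of $S$. This is trivial for $S=\emptyset$.

For nonempty $S$, write the product as $K''TK'$, where $K'$ uses exactly the members of $S'=S\setminus\{T\}$. By induction, $K'$ lies in the compact set of matrices $K$ that are the identity on $V_{S'}$ and map $V_{S'}^\perp$ into itself with norm at most $\kappa_{S'}$. For such $K$ and a unit vector $x\in V_S^\perp$, the equality $\|TKx\|=1$ would force $x\in V_{S'}$ and then $Tx=x$. This contradicts $x\in V_S^\perp$, so compactness proves the claim.

Now let $S$ be the set of matrices used in the window. A vector of $V_S$ has the form $\mathbf 1\otimes\xi$ with $G_k^i\xi=0$ throughout the window. Then $\Phi_i(t,s)\xi=\xi$, so $\xi=0$. Thus $\|\Phi(t,s)\|\le\kappa_S$, and only finitely many sets $S$ can occur. $\square$

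*Proof of Theorem 1.* Let $1-\eta(h)$ denote the bound in Lemma 1. For $h\le k$, an interval of length $k$ contains $\lfloor k/h\rfloor\ge k/(2h)$ disjoint windows of length $h$. Call a window bad if the transition matrix of sensor $i$ over it has norm greater than $1/2$.

Each window is bad with probability at most $4d_i(h)$. By Markov's inequality, more than half of them are bad with probability at most $8d_i(h)$. Otherwise Lemma 1 applies to at least $k/(4h)$ windows. Hence

$$d(k)\le8d_i(h)+2\exp\Big(-\frac{\eta(h)k}{4h}\Big).\tag{10}$$

This also holds for $h>k$, since the last term then exceeds one.

Let $b=(\mu k)^{1/3}$. If $b<1$, then (3) is trivial. Otherwise take $h=\lceil b/\mu\rceil$, so that $b\le\mu h\le2b$ and $\Gamma+\mu h\le2\Gamma b$. Then $\eta(h)k/(4h)\ge b/(512\Gamma)$, and (10) gives (3). In the finite case $\eta$ is constant, and we take $h=\lceil\sqrt k\rceil$. $\square$

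## 4 Proofs of Theorem 2 and Proposition 1

The construction imitates a fact from optics: two crossed polarizers block light, but some light passes when intermediate ones are inserted. Each sensor alternates between orthogonal directions, and its partners supply the intermediate ones.

**Lemma 3.** Let $z_0,z_1,\dots$ be unit vectors, and put $\epsilon_j=\|z_j-z_{j-1}\|$. Suppose that $T_jz_j=T_j^\tau z_j=z_j$ and that $T_j$ has norm at most $\kappa<1$ on $z_j^\perp$. Let $x_N=T_N\cdots T_1z_0$.

(i) If all $\epsilon_j\le(1-\kappa)/4$, then $\|x_N\|\ge\exp(-C\sum_{j\le N}\epsilon_j^2)$, where $C$ depends only on $\kappa$.

(ii) If $\kappa\le1/8$ and all $z_j^\tau z_{j-1}\ge1/\sqrt2$, then $\|x_N\|\ge8^{-N/2}$.

*Proof.* Write $x_j=a_jz_j+w_j$ with $w_j\perp z_j$, and let $t_j=\|w_j\|/a_j$. Thus $a_0=1$ and $t_0=0$. Let $c_j$ and $s_j$ be the cosine and sine of the angle between $z_{j-1}$ and $z_j$. As long as $a_{j-1}>0$,

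$$a_j\ge a_{j-1}(c_j-s_jt_{j-1}),\qquad\|w_j\|\le\kappa a_{j-1}(s_j+t_{j-1}).\tag{11}$$

In case (ii), if $t_{j-1}\le1/2$, then $c_j-s_jt_{j-1}\ge8^{-1/2}$ and $t_j\le\kappa(2+\sqrt2)\le1/2$. Induction gives the result.

In case (i), we have $c_j=1-\epsilon_j^2/2$ and $s_j\le\epsilon_j$. If $t_{j-1}\le1$, then $c_j-s_jt_{j-1}\ge1-2\epsilon_j\ge(1+\kappa)/2$. With $\bar\kappa=2\kappa/(1+\kappa)$, this gives $t_j\le\bar\kappa(t_{j-1}+\epsilon_j)\le1$. The recursion therefore holds for all $j$, and Minkowski's inequality yields

$$\sum_{j\le N}t_j^2\le\Big(\frac{\bar\kappa}{1-\bar\kappa}\Big)^2\sum_{j\le N}\epsilon_j^2.$$

By (11), $\log a_N\ge-\sum_{j\le N}(\epsilon_j^2+2\epsilon_jt_{j-1})$. The Schwarz inequality completes the proof. $\square$

*Proof of Theorem 2.* **Step 1: the signal.** Let $u(\phi)=e_1\cos\phi+e_2\sin\phi$, and set

$$\delta=\psi=\frac\pi{2(n-1)}\quad\text{if }\nu=3,\qquad\qquad\delta=\frac\pi{2n},\ \ \psi=0\quad\text{if }\nu=2.$$

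In both cases $n\delta=\psi+\pi/2$. For integers $\ell\ge m$ and $r$, the *burst* $B(\ell,r)$ consists of the following $3\ell$ regressors, in order:

- $\ell$ copies of $u(r\delta)$;
- the vectors $u(r\delta+j\psi/\ell)$ for $j=1,\dots,\ell$;
- $\ell$ copies of $u(r\delta+\psi)$.

It depends on $r$ only modulo the integer $2\pi/\delta$. A *frame* is a burst followed by $3(n-1)\ell$ idle steps. During idle steps the regressor is zero if $m=2$, and cycles through $e_3,\dots,e_m$ if $m>2$. The *epoch* $(\ell,r)$ consists of $\ell^2$ frames with bursts $B(\ell,r),B(\ell,r+n),B(\ell,r+2n),\dots$, followed by one zero. We call $\ell$ its scale.

At the end of an epoch, draw a new pair $(\ell,r)$ independently, with probability proportional to $e^{-\ell}$. The triple of $\ell$, $r$ and the position in the epoch is an irreducible Markov chain. It is aperiodic, because no prime divides all the lengths $3n\ell^3+1$. It has a stationary law, which gives mass $c_0e^{-\ell}$ to every state of scale $\ell$ for a normalizing constant $c_0$.

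Start the chain from this law. A stationary irreducible aperiodic chain on a countable set is $\beta$-mixing [11], and so is the regressor sequence, which is a function of it. For $\nu=2$ the sequence is finite-valued.

**Step 2: a sensor alone.** Consider two consecutive frames of an epoch. The last $\ell$ regressors of the first burst are orthogonal to the first $\ell$ regressors of the second, since $n\delta-\psi=\pi/2$. Call these two runs, together with the idle steps between them, a *crossing* of scale $\ell$. Distinct crossings are disjoint.

Over a crossing, the transition matrix of sensor $i$ equals $(1-\mu_i/2)^\ell I$ on the plane spanned by $e_1,e_2$. Each of $e_3,\dots,e_m$ occurs at least $\ell/m$ times in the crossing. So the matrix has norm at most $(1-\mu_i/2)^{\ell/m}$.

In a complete epoch, the scales of the crossings add up to $\ell(\ell^2-1)$, which is at least $1/(6n)$ times its length. Any $b$ consecutive steps of an epoch contain at least $(b-1)/(3n\ell)-3$ crossings, whose scales add up to at least $b/(6n)-4\ell$.

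Take a window of length $k$, and let $\ell',\ell''$ be the scales at its two ends. The scales of the crossings inside it add up to at least $k/(6n)-4(\ell'+\ell'')$. This is at least $k/(12n)$ if $\ell',\ell''\le k/(96n)$. Since $\mathbb P(\ell'=\ell)\le Ce^{-\ell/2}$, and likewise for $\ell''$,

$$d_i(k)\le(1-\mu_i/2)^{k/(6nm)}+Ce^{-k/(192n)}.$$

This proves (i).

**Step 3: the network.** Let $\mathcal E_\ell$ be the event that, at time $0$:

- sensor 1 is at the start of the epoch $(\ell,0)$;
- each sensor $i\ge2$ has completed $3\ell(n-i+1)$ steps of the epoch $(\ell,i-1-n)$.

By independence, $\mathbb P(\mathcal E_\ell)=(c_0e^{-\ell})^n$. On $\mathcal E_\ell$, during the first $3n\ell(\ell^2-1)$ steps, the sensors take turns to observe $B(\ell,0),B(\ell,1),B(\ell,2),\dots$, without gaps or overlaps.

Restrict attention to the invariant subspace $\mathbb R^n\otimes\mathrm{span}\{e_1,e_2\}$, on which idle regressors have no effect. At each step exactly one sensor is active, with a regressor $u(\phi)$. The one-step matrix and its transpose fix

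$$z(\phi)=n^{-1/2}\,\mathbf 1\otimes u(\phi+\pi/2).$$

By (9), its norm on the orthogonal complement of $z(\phi)$ is less than one. By rotational symmetry, this norm is bounded by some $\kappa<1$ independent of $\phi$ and of the active sensor.

If $\nu=3$, consecutive angles differ by at most $\delta/\ell$, also between bursts. Take $\ell=\lceil k^{1/3}\rceil$. For large $k$, Lemma 3(i) gives $\|\Phi(k,0)\|\ge\exp(-Ck/\ell^2)$ on $\mathcal E_\ell$.

If $\nu=2$, regard each burst as one matrix. It has norm at most $\kappa^{3\ell}$ on the complement of its fixed vector, and consecutive angles differ by $\delta\le\pi/4$. Take $\ell=\lceil k^{1/2}\rceil$ and $N=\lceil k/(3\ell)\rceil$. For large $k$, Lemma 3(ii) gives $\|\Phi(k,0)\|\ge\|\Phi(3\ell N,0)\|\ge8^{-N/2}$ on $\mathcal E_\ell$.

In both cases $d(k)\ge(c_0e^{-\ell})^ne^{-C\ell}$, which proves (ii). $\square$

*Proof of Proposition 1.* Use the bursts for $\nu=3$, with $\ell_r=m+r^2$. Let the sensors take turns to observe $B(\ell_0,0),B(\ell_1,1),\dots$ without gaps, and let them idle otherwise.

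Bursts $r$ and $r+n$ belong to the same sensor and give it a factor of norm at most $(1-\mu_i/2)^{\ell_r/m}$, as in Step 2. For fixed $i$ and $s$, the scales $\ell_r$ of these crossings in $[s,k)$ add up to $(1+o(1))k/(3n)$. This gives the first assertion.

The squared increments of the active angle add up to $\sum_r\delta^2/\ell_r<\infty$. Lemma 3(i), applied from time $s$ as in Step 3, gives the second. $\square$

## 5 Proof of Theorem 3

For a sequence $a_j\in[0,1]$, consider the property

$$\mathbb E\exp\Big(-\sigma\sum_{j=r}^{r+N-1}a_j\Big)\le Ce^{-cN}\quad\text{for all }r,N\ge0.\tag{12}$$

By monotonicity and Jensen's inequality, if (12) holds for one $\sigma>0$, then it holds for all, with different constants. If $a_j\le1-1/n$, then $e^{-na_j}\le1-a_j\le e^{-a_j}$, so (12) is equivalent to membership of $S^o$. This applies to the sequences in (a) and (b).

The first inequality below is a form of [3, Lemma 2.1].

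**Lemma 4.** Let $\{\mathcal G_j\}$ be a filtration, let $a_j\in[0,1]$ be $\mathcal G_{j+1}$-measurable, and let $\hat a_j=\mathbb E[a_j\mid\mathcal G_j]$. For sums over any finite interval,

$$\mathbb Ee^{-\frac12\sum a_j}\le\big(\mathbb Ee^{-\frac12\sum\hat a_j}\big)^{1/2},\qquad\mathbb Ee^{-\sum\hat a_j}\le\big(\mathbb Ee^{-\sum a_j}\big)^{1/2}.$$

*Proof.* We have $\mathbb E[e^{-a_j}\mid\mathcal G_j]\le e^{-\hat a_j/2}$ and $\mathbb E[e^{a_j}\mid\mathcal G_j]\le e^{2\hat a_j}$. Hence $\exp\sum(\hat a_j/2-a_j)$ and $\exp\sum(a_j-2\hat a_j)$ have expectation at most one. Both claims follow from the Schwarz inequality. $\square$

The next lemma is the sufficiency theorem of [3, 4] in the form that we need.

**Lemma 5.** Let $\{\mathcal G_j\}$ be a filtration such that the regressors of all $n$ sensors before time $jh$ are $\mathcal G_j$-measurable. If $\lambda_j=\lambda_{\min}(\mathbb E[X_j\mid\mathcal G_j])$ satisfies (12), then the network is exponentially stable.

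*Proof.* In Lemma 2 we have $\|z_k-z_s\|\le\sqrt{\mu hD}$ throughout the window. Therefore

$$\Big(\sum_kz_s^\tau G_k^iz_s\Big)^{1/2}\le(\sqrt\Gamma+\mu h)\sqrt D.$$

Together with the first inequality of (4), this gives a deterministic constant $C_h\ge1$ such that every solution satisfies

$$\|Qx_{jh}\|^2+z_{jh}^\tau X_jz_{jh}\le C_h\big(\|x_{jh}\|^2-\|x_{(j+1)h}\|^2\big).$$

Start from a deterministic unit vector at time $rh$. Put $a_j=1-\|x_{(j+1)h}\|^2/\|x_{jh}\|^2$, with $a_j=1$ if $x_{jh}=0$. Conditioning on $\mathcal G_j$ gives $\hat a_j\ge\lambda_j/C_h$. By Lemma 4,

$$\mathbb E\|x_{(r+N)h}\|^2\le\mathbb Ee^{-\frac12\sum a_j}\le\big(\mathbb Ee^{-\sum\lambda_j/(2C_h)}\big)^{1/2}\le Ce^{-cN}.$$

Sum over an orthonormal basis of initial vectors. Incomplete blocks at the ends of an interval can be discarded, since all factors are contractions. $\square$

*Proof of Theorem 3.* To obtain (b)$\Rightarrow$(c), apply Lemma 5 with every $\mathcal G_j$ equal to the full $\sigma$-algebra. The implication (c)$\Rightarrow$(d) is trivial. For (a)$\Rightarrow$(d), let $\mathcal G_j$ be generated by $\mathcal F_{jh}$ and the whole probe, and use independence. For (b)$\Rightarrow$(a), use the second inequality of Lemma 4 and

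$$\lambda_{\min}(\mathbb E[X_j\mid\mathcal F_{jh}])\ge\mathbb E[\lambda_{\min}(X_j)\mid\mathcal F_{jh}].$$

It remains to prove (d)$\Rightarrow$(b). We show that a few suitably placed probe values can carry the error across every poorly excited block.

Let $h\ge4$ be even, and fix a realization of the first $n-1$ sensors. Let $T_k$ be the one-step matrix when $\varphi_k^n=0$, and let $U=\mathrm{col}\{0,\dots,0,I_m\}$. If $\varphi_k^n$ is a unit vector $w$, the one-step matrix is $T_k-R(w)$, where

$$R(w)=\tfrac{\mu_n}2\,Uww^\tau U^\tau\boldsymbol A.$$

**Step 1: weak blocks.** Call block $j$ *weak* if $\lambda_{\min}(X_j)\le\varepsilon_h\triangleq[4n^3h(h+1)]^{-1}$. For a weak block, let $\xi$ be a corresponding unit eigenvector, and put

$$H_j=U^\tau\boldsymbol A\,T_{jh+h-2}\cdots T_{jh+2}\,U.$$

Each vector $\boldsymbol A^lU\xi$ has the form $v\otimes\xi$ with $|v_i|\le1$. Replacing the $h-3$ matrices $T_k$ by $\boldsymbol A$ one at a time, starting from the right, gives

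$$\big|\xi^\tau H_j\xi-(A^{h-2})_{nn}\big|\le\sum_{k}\Big(\sum_{i<n}\xi^\tau G_k^i\xi\Big)^{1/2}\le\sqrt{hn(h+1)\varepsilon_h}=\frac1{2n}.$$

Since $h-2$ is even and $A$ is symmetric, $(A^{h-2})_{nn}\ge1/n$. Hence there are indices $p,q$ with

$$|e_p^\tau H_je_q|\ge\frac1{2nm}.\tag{13}$$

**Step 2: a slow probe sequence.** Consider blocks $r,\dots,r+N-1$, and let $N'$ of them not be weak. We mark certain times and assign a vector $w_k$ to each marked time $k$.

- In a weak block, mark $jh$, $jh+1$ and $jh+h-1$, with the vectors $\bar e$, $e_q$ and $e_p$ respectively.
- In any other block, mark all times, with the vector $\bar e$.

The set $S$ of marked times has at most $3N+hN'$ elements. For $S'\subset S$, let $\Phi_{S'}$ be the transition matrix over the $N$ blocks when $\varphi_k^n=w_k$ on $S'$ and $\varphi_k^n=0$ elsewhere. Then

$$\Delta=\sum_{S'\subset S}(-1)^{|S'|}\Phi_{S'}$$

is the ordered product with factor $R(w_k)$ at the marked times and $T_k$ at the others.

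The first and last times are marked. Thus $\Delta$ is $(\mu_n/2)^{|S|}$ times the rank-one matrix $Uw_{\rm last}w_{\rm first}^\tau U^\tau\boldsymbol A$, multiplied by one scalar for each pair of successive marked times. The rank-one matrix has norm at least $a_{nn}$. For adjacent times the scalar is $a_{nn}w_{k+1}^\tau w_k\ge a_{nn}/\sqrt m$, because one of the two vectors is $\bar e$. For the other pairs it is the entry in (13).

With $b=\mu_na_{nn}/(8nm)$, it follows that $\|\Delta\|\ge(2b)^{|S|}$. Since $\Delta$ has $2^{|S|}$ terms, some $S'$ satisfies

$$\|\Phi_{S'}\|\ge b^{|S|}.\tag{14}$$

**Step 3: its probability.** Restricting to $P\in[1/(2h),1/h]$, we see that the probe produces the sequence in (14) with probability at least

$$\frac1{2h}\Big(1-\frac1h\Big)^{hN}[2h(m+1)]^{-|S|}\ge\frac{4^{-N}}{2h}[2h(m+1)]^{-|S|}.$$

Set $\beta_h=b^2/[2h(m+1)]<1$. The probe is independent of the other sensors, so

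$$d(hN)\ge\frac{4^{-N}}{2h}\,\mathbb E\beta_h^{3N+hN'}.$$

By (d), $d(k)\le Me^{-\alpha k}$ for some $M,\alpha>0$. Since $\beta_h^{-1}$ grows only linearly in $h$, we can choose an even $h\ge4$ with $4\beta_h^{-3}\le e^{\alpha h/2}$. Then

$$\mathbb E\beta_h^{hN'}\le2hMe^{-\alpha hN/2}$$

for all $r$ and $N$. Finally, $\sum_j\lambda_{\min}(X_j)\ge\varepsilon_hN'$. Hence $\{\lambda_{\min}(X_j)\}$ satisfies (12) with $\sigma=h\log(1/\beta_h)/\varepsilon_h$, which is (b). $\square$

## 6 Proof of Theorem 4

By hypothesis, $\|\Phi(s+l,s)\|_{L_{2p}}\le g(l)\triangleq Ce^{-c(\mu l)^{1/3}}$. This function satisfies

$$\sup_l\sqrt{l+1}\,g(l)\le C\mu^{-1/2},\qquad\sum_{l\ge0}\sqrt{l+1}\,g(l)\le C\mu^{-3/2}.\tag{15}$$

Fix $k\ge1$, and let $S_j=\sum_{l=j}^{k-1}(\mu Z_l-\gamma W_{l+1})$. Then $\|S_j\|_{L_{2p}}\le C(\mu+\gamma)\sqrt{k-j}$. Summation by parts in (1), as in [1], gives

$$\widetilde\Theta_k=\Phi(k,0)\widetilde\Theta_0+\Phi(k,1)S_0+\sum_{j=1}^{k-1}\Phi(k,j+1)\big[Q(I-\boldsymbol A)+G_j\boldsymbol A\big]S_j.\tag{16}$$

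Let $q_l=\|\Phi(k,k-l)Q\|_{L_{2p}}$ for $0\le l\le k$. The identity

$$\Phi(k,j)Q=\Phi(k,j+1)Q\boldsymbol AQ-\Phi(k,j+1)G_j\boldsymbol AQ$$

shows that $q_{l+1}\le\rho q_l+\mu\rho g(l)$. Hence

$$q_l\le\rho^l+\mu\sum_{r<l}\rho^{l-r}g(r).$$

Using $\sqrt{l+1}\le\sqrt{l-r+1}\sqrt{r+1}$ and (15), we obtain

$$\sum_{l=0}^{k}\sqrt{l+1}\,\big(2q_l+\mu g(l)\big)\le C\mu^{-1/2}.$$

By Hölder's inequality, the last two terms of (16) therefore have $L_p$-norm at most $C(\mu+\gamma)\mu^{-1/2}$. The first has $L_p$-norm at most $g(k)\|\widetilde\Theta_0\|_{L_{2p}}$. $\square$

## 7 Concluding remarks

For normalized diffusion LMS on a fixed connected undirected network, exponential stability of the sensors guarantees stretched exponential decay of the network. In dimension at least two, the best guaranteed exponent is $1/3$ in general and $1/2$ for finite-valued regressors. A group of sensors guarantees exponential stability against an arbitrary further partner exactly when it satisfies the cooperative excitation condition.

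The examples in Section 4 are designed worst cases with long memory. We do not know whether regressors generated by a natural adaptive control loop can behave in the same way. Directed or switching graphs, and the best exponent under a prescribed mixing rate, also remain to be studied.
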